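# Limits of Adaptivity via Over-Parameterization in Kernel Regression: On the Sphere, the Dimension Is Only Divided by Six

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequence model, over-parameterized gradient flow learns the eigenvalues of a kernel and attains dimension-free rates for targets with low-dimensional structure. This is known to persist in kernel regression when the eigenfunctions are uniformly bounded. We show that it fails on the sphere $\mathbb S^d$ with the standard spherical harmonics. For ridge functions of smoothness $s$ aligned with the basis, no choice of depth, descending initial eigenvalues, truncation or stopping time beats the rate $n^{-12s/(d-1)}$. The two-layer flow attains this exponent to first order in $s/d$, so learning the eigenvalues reduces the effective dimension from $d$ to about $d/6$, and no further. For an arbitrary eigenbasis $(e_j)$ and polynomially decaying eigenvalues, we also locate the threshold for consistency. If $|e_j(x)|/\ln j\to0$ almost everywhere, the flow is universally consistent. If this ratio is unbounded almost everywhere, the flow collapses to zero as the truncation is removed. Both cases occur for two eigenbases of the same kernel, which the sequence model cannot tell apart.

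## 1 Introduction

The neural tangent kernel (NTK) theory [9] describes a wide network as a kernel method. For data on the sphere, the eigenfunctions of this kernel are spherical harmonics, and the generalization error depends on how its eigenvalues line up with the coefficients of the target. A fixed kernel cannot repair a poor alignment. In particular, it pays for the ambient dimension even when the target depends on one coordinate.

Recently, Li and Lin [13] showed that over-parameterization repairs the alignment in the sequence model. They write each coefficient as a product $a_jb_j^D\beta_j$ and run gradient flow on all factors. For signals of smoothness $p$ and misalignment $q$, early stopping improves the rate from $n^{-p/(p+q)}$ to $n^{-p/(p+1)}$, up to logarithms. They proposed extending the analysis to kernel regression on sampled data, and did so in [14] for uniformly bounded eigenfunctions. In [15] they hypothesize that the sampled flow and the sequence flow stay close for a broad class of adaptive feature models.

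However, the standard spherical harmonics are not uniformly bounded, and neither are wavelets or Legendre polynomials. Kernel gradient flow does not depend on the basis chosen inside an eigenspace, and the sequence model does not involve the eigenfunctions at all. One might therefore regard boundedness as a technical assumption.

In this work, we show that the growth of the eigenfunctions at a typical point limits what the over-parameterized flow can learn. Once the first $M$ eigenfunctions reach a height well above $n$ at each sample point, the flow learns almost nothing beyond index $M$. On the sphere this brings back the curse of dimensionality.

### 1.1 Our contributions

**A lower bound at every depth.** Theorem 3.1 bounds the whole high-frequency part of the estimator. It holds for every basis, and simultaneously for all labels, depths, descending initializations, truncations and stopping times. It shows that the dependence on $q$ cannot be removed in general.

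**The threshold for consistency.** Theorem 3.3 is an oracle inequality that needs no bound on the eigenfunctions. Theorem 3.4 shows that growth of order $\ln j$ separates universal consistency from collapse.

**The gain on the sphere.** Theorem 3.6 shows that the best-tuned flow has effective dimension $(d-1)/6$ on ridge functions, up to an additive term independent of $d$. In every dimension, Corollary 3.7 determines the sample complexity of a Chebyshev ridge function of degree $K$: it is $K^{(d-1)/6}$, up to a factor $\ln^2K$. Another eigenbasis of the same kernel needs only $O(\ln^3K)$ samples.

### 1.2 Notations

We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\|\cdot\|_1,\|\cdot\|_2$ for vector norms. We set $\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors in $\mathbb R^n$. We put $[z]=\max(-1,\min(z,1))$ and $\ln_+z=\max(\ln z,0)$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on fixed parameters such as $d$ and $s$.

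## 2 Limitations of the Sequence Model

Let $\mu$ be a probability measure and $(e_j)_{j\ge1}$ a real orthonormal basis of $L^2(\mu)$. We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$ and regression function $f^*=\sum_j\theta_j^*e_j$. For $\theta\in\mathbb R^N$, put $f_\theta=\sum_{j\le N}\theta_je_j$, and let $\mathcal L_n(f)=\frac12\|y-f\|_n^2$. The flow of [13, 14], truncated to $N$ features, is
$$
\begin{gathered}
\theta_j=a_jb_j^D\beta_j,\qquad(\dot a,\dot b,\dot\beta)=-\nabla_{a,b,\beta}\,\mathcal L_n(f_\theta),\\
a_j(0)=\lambda_j^{1/2},\qquad b_j(0)=b_0>0,\qquad\beta_j(0)=0.
\end{gathered}\tag{1}
$$
The integer $D\ge0$ is the extra depth, and $D=0$ gives the two-layer model. We write $\hat f_t$ or $\hat f_t^N$ for $f_{\theta(t)}$.

A *tuning* is a choice of $N$, $D$, $b_0$, $t$ and $\lambda_1\ge\dots\ge\lambda_N>0$. Our lower bounds allow the tuning to depend on the data and on $f^*$. When $|y|\le1$, we measure the error by
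$$\mathcal R(\hat f)=\|[\hat f]-f^*\|^2 .$$
Clipping can only decrease the error, so lower bounds on $\mathcal R$ also hold for $\|\hat f-f^*\|^2$.

The sequence model replaces the data by $z_j=\theta_j^*+\xi_j$, with noise of size $n^{-1/2}$. Its benchmark in [13] is
$$|\theta^*_{\ell(j)}|\asymp j^{-(p+1)/2},\qquad\ell(j)\asymp j^q,\tag{2}$$
where $\ell(j)$ lists the nonzero coefficients by decreasing size. The model does not see the *envelope* of the basis,
$$H_N(x)=\max_{j\le N}|e_j(x)| .$$
We summarize the envelope by $\underline h_N=\|1/H_N\|^{-1}$ and $\overline h_N=\|H_N\|$. These satisfy $\underline h_N\le\overline h_N$.

**Example 2.1 (Ridge functions on the sphere).** Let $\mu$ be uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$. Let $P_L$ be the projection onto the harmonics of degree at most $L$, which span a space of dimension $N_L\asymp L^d$. For $s>0$, let $\mathcal P^s$ be the set of distributions with $x\sim\mu$ and $|y|\le1$ such that $f^*$ depends only on the last coordinate $x_{d+1}$ and
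$$\|f^*-P_Lf^*\|\le L^{-s}\quad\text{for all }L\ge1 .$$
Such a target uses one harmonic in each degree $\ell$, the normalized zonal harmonic $Z_\ell$. The typical case is (2) with $p=2s$ and $q=d$, where the fixed kernel has rate $n^{-2s/(2s+d)}$. In any eigenbasis containing the $Z_\ell$, the sequence flow has the dimension-free rate $n^{-2s/(2s+1)}$ up to logarithms [13, Corollary 3.3]. This rate is also attainable from samples, since $\sum_{\ell\le L}\langle y,Z_\ell\rangle_nZ_\ell$ has risk at most $L^{-2s}+(L+1)/n$.

**Example 2.2 (Two eigenbases of one kernel).** The *standard basis* of spherical harmonics is obtained by separating variables in spherical coordinates (Appendix C). A *rotated basis* keeps each $Z_\ell$ and takes any orthonormal basis of its complement in degree $\ell$. We order both by degree. They diagonalize the same dot-product kernels, and a ridge function has the same coefficients in both. They therefore give the same Gaussian sequence model.

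**Example 2.3 (Typical and maximal height).** Order the tensor Haar basis on $[0,1)^d$ by finest scale. Then $H_N(x)\asymp\sqrt N$ at every point. Order the tensor Legendre basis on $[-1,1]^d$ by largest degree. Then $\sup_xH_N(x)\asymp\sqrt N$ as well. However, $H_N(x)\lesssim\prod_k(1-x_k^2)^{-1/4}$ by fact (F2) in Appendix C, so $\overline h_N\lesssim1$.

## 3 Adapting the Eigenvalues with Unbounded Eigenfunctions

### 3.1 A lower bound at every depth

Let $\Pi_{>M}$ be the projection onto the closed span of $\{e_j:j>M\}$.

**Theorem 3.1.** *Let $M\ge1$ with $\underline h_M>0$, and let $\delta\in(0,1]$. With probability at least $1-5n^2/(\delta\underline h_M)^2$ over $x_1,\dots,x_n$, every label vector $y$ and every tuning satisfy*
$$\|\Pi_{>M}\hat f_t\|\le4\delta\|y\|_n .$$

**Corollary 3.2.** *Suppose that $\underline h_M\gtrsim M^\zeta$ and $\mathbb Ey^2<\infty$. Suppose also that $\|\Pi_{>M}f^*\|^2\gtrsim M^{-p/q}$, as holds under (2). If $2\zeta q>p$, then with probability at least $1/2$ every tuning satisfies*
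$$\|\hat f_t-f^*\|^2\gtrsim n^{-\frac{2p}{2\zeta q-p}} .$$

This exponent tends to zero as $q$ grows. The exponent $p/(p+1)$ of the sequence model does not depend on $q$.

### 3.2 An upper bound and the threshold for consistency

In the other direction, it is enough that the envelope be small compared with $n$ at most points.

**Theorem 3.3.** *Let $D=0$, $|y|\le1$, $n\ge2$ and $\Lambda=\sum_{j\le N}\lambda_j$. Let $h\ge1$ and*
$$0<t\le\frac1{64}\min\left\{\sqrt{\frac n{\ln(nN)}},\ \frac n{h\ln(nN)}\right\}.\tag{3}$$
*Then, for every $v\in\mathbb R^N$,*
$$\mathbb E\,\mathcal R(\hat f_t)\le\|f_v-f^*\|^2+\frac1t\Big(1+\Lambda+\sum_{j\le N}|v_j|\ln_+\frac{8|v_j|}{\lambda_j}\Big)+4\mu(H_N>h).$$

We next take the initial eigenvalues used in [13] and remove the truncation.

**Theorem 3.4.** *Fix $D\ge0$, $b_0>0$ and $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1$. The $\lambda_j$ need not be monotone. Let $\rho(x)=\limsup_j|e_j(x)|/\ln j$.*

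1. *If $\rho=0$ almost everywhere, there are times $t_n$, depending only on $\mu$ and the basis, such that every distribution with $x\sim\mu$ and $|y|\le1$ satisfies*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb E\,\mathcal R(\hat f^N_{t_n})=0 .$$
2. *If $\rho=\infty$ almost everywhere, then for every $n$, almost surely, all label vectors satisfy*
$$\lim_{N\to\infty}\sup_{t\ge0}\|\hat f_t^N\|=0,\qquad\lim_{N\to\infty}\mathcal L_n(\hat f^N_t)=0\quad\text{for every }t>0 .$$

In the second case, the flow fits the data instantly and cannot learn even a constant target. The Legendre basis falls under the first case and the Haar basis under the second.

### 3.3 Towards the sphere

**Proposition 3.5.** *For the standard basis on $\mathbb S^d$ and all $L\ge1$,*
$$L^{(d-1)/6}\lesssim\inf_xH_{N_L}(x)\le\underline h_{N_L}\le\overline h_{N_L}\lesssim L^{(d-1)/6}.$$
*In particular, $\rho=\infty$ everywhere. There is also a rotated basis with $\overline h_N^2\lesssim\ln(eN)$ for all $N$ and $\rho=0$ almost everywhere.*

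We fix such a rotated basis from now on.

**Theorem 3.6.** *Let $d\ge2$, $s>0$, $n\ge2$ and $\bar s=\max(s,1/2)$.*

1. *In the standard basis,*
$$\sup_{\mathcal P^s}\ \mathbb E\inf_{\text{tunings}}\mathcal R(\hat f_t)\gtrsim n^{-\frac{12s}{d-1}} .$$
2. *In the standard basis, with $D=0$, $\lambda_j=j^{-2}$ and suitable deterministic $N$ and $t$,*
$$\sup_{\mathcal P^s}\mathbb E\,\mathcal R(\hat f_t)\lesssim(\ln n)^3\Big(n^{-\frac{12s}{d-1+12s+6\bar s}}+n^{-\frac s{s+\bar s}}\Big).$$
3. *In the rotated basis, with $D=0$, $\lambda_j=j^{-2}$ and suitable deterministic $N$ and $t$,*
$$\sup_{\mathcal P^s}\mathbb E\,\mathcal R(\hat f_t)\lesssim(\ln n)^3\,n^{-\frac s{s+\bar s}} .$$

### 3.4 Discussion of the results

**The effective dimension.** Write a rate as $n^{-2s/(2s+d_{\rm eff})}$, ignoring logarithms. For ridge functions, the methods compare as follows.

| Method | $d_{\rm eff}$ |
|---|---|
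| Fixed kernel | $d$ |
| Over-parameterized flow in the sequence model [13] | $1$ |
| Best-tuned flow (1), standard basis | within $2\bar s$ of $(d-1)/6$ |
| Flow (1), rotated basis | at most $2\bar s$ |

The prediction of the sequence model thus fails by a power of $n$ whenever $d>12s+7$.

**Sample complexity.** At a fixed accuracy, our bounds match up to logarithms in every dimension. Let $T_K$ be the Chebyshev polynomial of degree $K$.

**Corollary 3.7.** *Let $f^*(x)=T_K(x_{d+1})$ with $K\ge16$, and let $|y|\le1$. There is $c=c(d)>0$, and for each $\varepsilon>0$ there is $C=C(d,\varepsilon)$, such that the following hold.*

1. *In the standard basis, if $n\le cK^{(d-1)/6}$, then with probability at least $1/2$ every tuning has $\mathcal R(\hat f_t)\ge c$.*
2. *In the standard basis, if $n\ge CK^{(d-1)/6}\ln^2K$, then some deterministic tuning with $D=0$ has $\mathbb E\mathcal R(\hat f_t)\le\varepsilon$.*
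3. *In the rotated basis, the conclusion of part 2 holds as soon as $n\ge C\ln^3K$.*

**Effect of the depth.** The lower bounds hold for all $D$ and $b_0$, and the upper bounds use $D=0$. Hence depth improves neither the exponent of the sample complexity nor the leading term of $d_{\rm eff}$.

**A single neuron.** The obstruction is not confined to worst-case targets. The function $f^*(x)=\max(x_{d+1},0)$ has $\|f^*-P_Lf^*\|\asymp L^{-3/2}$ (Lemma E.4), so the sequence model predicts the rate $n^{-3/4}$. Apply Corollary 3.2 with $p=3$, $q=d$ and $\zeta=(d-1)/(6d)$. For $d\ge11$ and any noise of finite variance, it gives the lower bound $n^{-18/(d-10)}$.

**The NTK.** The NTK of a ReLU network with at least three layers has eigenvalues of order $\ell^{-(d+1)}$ in degree $\ell$ [2]. Theorem 3.4 therefore applies with $\gamma=(d+1)/d$. Started from this kernel, the flow collapses in the standard basis and is universally consistent in the rotated basis.

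**Comparison with previous works.**

- **Assumptions on the basis.** The closest result is [14], which assumes $\sup_j\|e_j\|_\infty<\infty$. Theorem 3.4 shows how far this assumption can be relaxed for consistency. It also shows that the path equivalence hypothesized in [15] needs a condition on the basis, even for diagonal models.
- **Rates.** Theorem 3.3 does not need summable coefficients, and in the rotated basis it recovers the rate of the sequence model for $s\le1/2$. It gives no rate faster than $n^{-1/2}$, so [14] remains stronger for bounded bases and $p>1$.
- **Type of lower bound.** The minimax bounds of [8] describe the difficulty of a class of signals. Our bounds concern the algorithm, on a class that is statistically easy.
- **Connection to sparse recovery.** Unweighted $\ell^1$ minimization is known to fail through aliasing [1] and through spiky columns [11]. Theorem 3.1 needs no $\ell^1$ limit. It covers the kernel regime, the rich regime and all regimes between them, at all times.

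### 3.5 Proof outline

**Equation analysis.** Each coefficient $\theta_j(t)$ is a monotone function of the correlation between $e_j$ and the integrated residual. Comparing these functions across $j$ gives a deterministic inequality. If the fitted values can be interpolated by the first $M$ features with coefficient vector $c$, then $\|\Pi_{>M}\hat f_t\|\le\|c\|_1$.

**The generalization error.** For each sample point, choose the feature that is tallest there. By orthonormality, this feature has mean square one at the other sample points. The resulting $n\times n$ matrix is nearly diagonal, which gives $\|c\|_1\lesssim n\|y\|_n/\underline h_M$. For the upper bounds, we show that the flow is approximately an $\ell^1$-penalized estimator, and we discard the region where the envelope is large.

**The envelope on the sphere.** A standard harmonic is a product of $d-1$ ultraspherical factors and a sinusoid. Each ultraspherical factor reaches height about $L^{1/6}$ at its turning point. At a typical $x$, the indices can be chosen so that all $d-1$ turning points fall at $x$.

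## 4 Conclusion and Future Work

The adaptivity gained by over-parameterization depends on the envelope of the eigenbasis, which neither the kernel nor the sequence model determines. With the standard spherical harmonics, the gain is a factor of six in the dimension.

Several questions remain open. The exponents in Theorem 3.6 agree only to first order in $s/d$. Our upper bounds assume bounded labels and a clipped estimator. Theorem 3.4 does not cover the intermediate cases, such as $0<\rho<\infty$. Finally, the proofs use the conservation laws of gradient flow, so they do not cover large step sizes or weight decay.

## A Additional related works

**Over-parameterization as mirror flow.** Sparse recovery by early-stopped diagonal networks was studied in [20, 12]. The conservation laws in Appendix B are those of [13], and the representation through the integrated residual follows [23]. Lemma B.2 is the usual potential argument for mirror descent, whose statistical use is developed in [21, 22].

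**Sizes of spherical harmonics.** Burq, Dyatlov, Ward and Zworski [3] proved a weighted upper bound of order $\ell^{1/6}$ on $\mathbb S^2$, explained it by caustics, and used it to improve the sparse recovery guarantees of [17]. Uniform upper bounds for ultraspherical polynomials appear in [10, 4]. Lemma C.1 is a turning-point estimate of this classical type. We prove it because we also need a uniform lower bound.

**Other eigenbases.** The use of random rotations to obtain small harmonics goes back at least to [19]. Uniformly bounded bases are constructed in [7]. Such bases cannot contain all the zonal harmonics, so ridge functions need not be sparse in them.

## B Analysis of the gradient flow

In this section the $\lambda_j$ are arbitrary positive numbers. Define
$$w_t=\int_0^t\big(y_i-\hat f_{t'}(x_i)\big)_{i\le n}\,dt'\in\mathbb R^n,\qquad u_j=\langle e_j,w_t\rangle_n .$$
Then (1) reads
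$$\dot a_j=b_j^D\beta_j\dot u_j,\qquad\dot b_j=Da_jb_j^{D-1}\beta_j\dot u_j,\qquad\dot\beta_j=a_jb_j^D\dot u_j .$$

**Conservation quantities.** These equations give $a_j^2=\lambda_j+\beta_j^2$ and $b_j^2=b_0^2+D\beta_j^2$, so $a_j$ and $b_j$ stay positive. They also give
$$\tfrac12\tfrac d{dt}\|\beta\|_2^2=\langle\hat f_t,y-\hat f_t\rangle_n\le\tfrac14\|y\|_n^2,\tag{4}$$
so the solution exists for all times. The loss is non-increasing along the flow. Hence $\|\hat f_t\|_n\le2\|y\|_n$ and $\|w_t\|_n\le t\|y\|_n$.

**The link function.** Integrating the equation for $\beta_j$ gives $u_j=U_{\lambda_j}(\beta_j)$ and $\theta_j=V_{\lambda_j}(\beta_j)$, where
$$U_\lambda(\beta)=\int_0^\beta\frac{dz}{(\lambda+z^2)^{1/2}(b_0^2+Dz^2)^{D/2}},\qquad V_\lambda(\beta)=\beta(\lambda+\beta^2)^{1/2}(b_0^2+D\beta^2)^{D/2}.$$
Thus $u_j=g_{\lambda_j}(\theta_j)$, where $g_\lambda=U_\lambda\circ V_\lambda^{-1}$ is odd and strictly increasing. For $z>0$ it has two further properties.

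- **(G1)** $g_\lambda(z)$ is non-increasing in $\lambda$. Indeed, on the positive axis both $V_\lambda^{-1}$ and $U_\lambda$ decrease with $\lambda$.
- **(G2)** $g_\lambda(z)/z$ is non-increasing in $z$. Indeed, $U_\lambda(\beta)/\beta$ decreases and $V_\lambda(\beta)/\beta$ increases with $\beta>0$.

The formulas for $U_\lambda$ and $V_\lambda$ also give
$$|u_j|\le b_0^{-D}\operatorname{arsinh}\frac{|\beta_j|}{\sqrt{\lambda_j}}\le b_0^{-D}\operatorname{arsinh}\frac{|\theta_j|}{\lambda_jb_0^D}.\tag{5}$$

Let $S=\sum_{j\le N}\theta_ju_j$, which is a sum of non-negative terms. For every $c\in\mathbb R^N$ we have $\sum_jc_ju_j=\langle f_c,w_t\rangle_n$. Therefore
$$S=\langle\hat f_t,w_t\rangle_n=\sum_jc_ju_j\quad\text{whenever }f_c(x_i)=\hat f_t(x_i)\text{ for all }i.\tag{6}$$

**Lemma B.1 (Domination).** *For $\lambda>0$, let $\tau=\big(\sum_{j:\lambda_j\le\lambda}\theta_j^2\big)^{1/2}$. Then $\tau g_\lambda(\tau)\le S$. If $f_c$ agrees with $\hat f_t$ on the sample and $\lambda_j\ge\lambda$ on the support of $c$, then $\tau\le\|c\|_1$.*

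*Proof.* We may assume $\tau>0$. If $\lambda_j\le\lambda$, then $|\theta_j|\le\tau$, so (G1) and (G2) give
$$\theta_ju_j\ge|\theta_j|\,g_\lambda(|\theta_j|)\ge\theta_j^2\,g_\lambda(\tau)/\tau .$$
Summing over these $j$ proves the first claim. In particular, $S>0$.

Let $k$ maximize $|u_j|$ over the support of $c$. By (6),
$$|\theta_k||u_k|\le S\le\|c\|_1|u_k| .$$
Hence $u_k\ne0$ and $|\theta_k|\le\|c\|_1$. By (G1), $|u_k|=g_{\lambda_k}(|\theta_k|)\le g_\lambda(\|c\|_1)$. It follows that $\tau g_\lambda(\tau)\le\|c\|_1g_\lambda(\|c\|_1)$. The function $z\mapsto zg_\lambda(z)$ is strictly increasing for $z\ge0$, so $\tau\le\|c\|_1$. ∎

**Lemma B.2 (Basic inequality).** *For every $v\in\mathbb R^N$ and $t>0$,*
$$t\big(\mathcal L_n(\hat f_t)-\mathcal L_n(f_v)\big)\le\sum_j\big(v_ju_j-\tfrac12\beta_j^2\big).\tag{7}$$
*If $D=0$, then also*
$$2\mathcal L_n(\hat f_t)+\frac{\|\theta\|_1}{2t}\le2\mathcal L_n(f_v)+\frac1t\sum_j|v_j|\ln_+\frac{8|v_j|}{\lambda_j}+\frac\Lambda{2t}.\tag{8}$$

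*Proof.* By (4) and the convexity of the loss,
$$\frac d{dt}\sum_j\big(\tfrac12\beta_j^2-v_ju_j\big)=\langle\hat f_t-f_v,y-\hat f_t\rangle_n\le\mathcal L_n(f_v)-\mathcal L_n(\hat f_t).$$
Integrating and using that the loss is non-increasing gives (7).

Let $D=0$. Then $\beta_j=\sqrt{\lambda_j}\sinh u_j$, and $|\theta_j|\le(a_j^2+\beta_j^2)/2=\beta_j^2+\lambda_j/2$. Hence
$$\tfrac14\beta_j^2\ge\tfrac14|\theta_j|-\tfrac18\lambda_j,\qquad\tfrac14\beta_j^2\ge\tfrac1{16}\lambda_je^{2|u_j|}-\tfrac18\lambda_j .$$
Moreover, $\sup_{u\ge0}\big(|v_j|u-\lambda_je^{2u}/16\big)\le\frac12|v_j|\ln_+(8|v_j|/\lambda_j)$. Substituting these three bounds in (7) gives (8). ∎

## C Analysis of the spherical harmonics

### C.1 The standard basis

For $\alpha>0$ and an integer $r\ge0$, let $C_r^\alpha$ be the Gegenbauer polynomial. Let $\psi_{r,\alpha}(\phi)$ be the positive multiple of $\sin^\alpha\phi\;C_r^\alpha(\cos\phi)$ with $\int_0^\pi\psi_{r,\alpha}^2=1$. Put $\nu=r+\alpha$.

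Write $x\in\mathbb S^k$ as $(\xi\sin\phi,\cos\phi)$ with $\xi\in\mathbb S^{k-1}$ and $\phi\in[0,\pi]$. The uniform measure is $c_k\sin^{k-1}\phi\,d\phi\,d\xi$, where $d\xi$ is the uniform probability measure and $c_k$ is a constant.

The standard basis on $\mathbb S^1$ is the real Fourier basis. For $k\ge2$, the standard harmonics of degree $\ell$ on $\mathbb S^k$ are the functions $A_{\ell m}(\phi)Y'(\xi)$. Here $Y'$ is a standard harmonic of degree $m\le\ell$ on $\mathbb S^{k-1}$, and
$$A_{\ell m}(\phi)=\frac{\psi_{\ell-m,\;m+(k-1)/2}(\phi)}{(c_k\sin^{k-1}\phi)^{1/2}} .$$
The case $m=0$ gives $Z_\ell$.

We use four classical facts; see [18, §4.7 and Theorem 7.32.2] and [5, Chapter 1].

- **(F1)** The function $\psi=\psi_{r,\alpha}$ solves $\psi''+Q\psi=0$, where $Q=\nu^2-\alpha(\alpha-1)/\sin^2\phi$. Its square is symmetric about $\pi/2$.
- **(F2)** For each fixed $\alpha$, $\sup_{r,\phi}|\psi_{r,\alpha}(\phi)|<\infty$.
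- **(F3)** We have $(C_r^\alpha)'=2\alpha C_{r-1}^{\alpha+1}$. For even $r$, $|C_r^\alpha(0)|=\frac{\Gamma(r/2+\alpha)}{\Gamma(\alpha)\Gamma(r/2+1)}$. Also,
$$\int_0^\pi C_r^\alpha(\cos\phi)^2\sin^{2\alpha}\phi\,d\phi=\frac{2^{1-2\alpha}\pi\,\Gamma(r+2\alpha)}{\nu\,\Gamma(\alpha)^2\,r!}.$$
- **(F4)** The harmonics of degree $\ell$ on $\mathbb S^k$ form a space of dimension $\dim_k(\ell)\asymp(\ell+1)^{k-1}$. Any orthonormal basis of this space satisfies $\sum_YY(x)^2=\dim_k(\ell)$ for all $x$. Applying the Laplacian gives $\sum_Y|\nabla Y(x)|^2=\ell(\ell+k-1)\dim_k(\ell)$.

### C.2 The turning point

**Lemma C.1.** *Let $\alpha\ge2$ and $\psi=\psi_{r,\alpha}$. Define $\phi_0\in(0,\pi/2)$ and $\kappa>0$ by $\nu^2\sin^2\phi_0=\alpha(\alpha-1)$ and $\kappa^3=\nu^2\cot\phi_0$. Then, with absolute constants,*
$$\psi(\phi)^2\gtrsim(\nu\tan\phi_0)^{1/3}\qquad\text{for }\phi_0-\tfrac1{4\kappa}\le\phi\le\phi_0,\tag{9}$$
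$$\psi(\phi)^2\lesssim(\nu/|\cos\phi|)^{1/3}\qquad\text{for }0\le\phi\le\pi.\tag{10}$$

*Proof.* By symmetry we work on $(0,\pi/2]$. There $Q$ is increasing and concave, with $Q'=2\alpha(\alpha-1)\cos\phi/\sin^3\phi$. Also $Q(\phi_0)=0$, $Q'(\phi_0)=2\kappa^3$ and $\nu/\kappa=(\nu\tan\phi_0)^{1/3}$.

*Step 1: the local scale.* We have
$$Q(\pi/2)=\nu^2\cos^2\phi_0=r^2+2r\alpha+\alpha\ge\nu.\tag{11}$$
Hence $(\kappa\cos\phi_0)^3\ge\nu^2\cos^4\phi_0\ge1$. We also have $\kappa\sin\phi_0\ge1$. For $\phi_0\ge\pi/4$ this follows from the previous bound. For $\phi_0<\pi/4$ it follows from $(\kappa\sin\phi_0)^3=\alpha(\alpha-1)\cos\phi_0$.

Let $\phi_\pm=\phi_0\pm\frac1{2\kappa}$. On $[\phi_-,\phi_+]$, both $\sin\phi$ and $\cos\phi$ are within a factor of two of their values at $\phi_0$. This interval therefore lies in $(0,\pi/2)$, and $Q'\asymp\kappa^3$ on it.

*Step 2: the oscillatory region.* On $(\phi_0,\pi/2]$, put
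$$W=Q^{1/2}\psi^2+Q^{-1/2}\psi'^2,\qquad\eta=\frac{Q'}{2Q^{3/2}} .$$
We first compute $W(\pi/2)$. Let
$$\varrho=\frac{\Gamma(\frac{r+1}2)\,\Gamma(\frac r2+\alpha)}{\Gamma(\frac r2+1)\,\Gamma(\frac{r+1}2+\alpha)}\asymp\big((r+1)(r+2\alpha)\big)^{-1/2}\asymp Q(\pi/2)^{-1/2}.$$
By (F3) and the duplication formula, the pair $(\psi^2,\psi'^2)$ at $\pi/2$ equals $(\nu\varrho/\pi,\,0)$ for even $r$ and $(0,\,4\nu/(\pi\varrho))$ for odd $r$. In both cases $W(\pi/2)\asymp\nu$.

The function $\eta$ decreases from $\infty$ to $0$. Define $\phi_1$ by $\eta(\phi_1)=1$. By (F1), $W'=-\eta(\psi\psi')'$. Thus $\widetilde W=W+\eta\psi\psi'$ satisfies $\widetilde W'=\eta'\psi\psi'$. Since $|\psi\psi'|\le W/2$, on $[\phi_1,\pi/2]$ we have
$$W/2\le\widetilde W\le3W/2,\qquad|\widetilde W'|\le|\eta'|\,\widetilde W .$$
The integral of $|\eta'|$ over this interval is one. Hence $W\asymp\nu$ on $[\phi_1,\pi/2]$.

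*Step 3: the transition region.* We have $Q(\phi_1)^{3/2}=Q'(\phi_1)/2\le\kappa^3$. If $\phi_1\le\phi_+$, the same identity and Step 1 give $Q(\phi_1)\gtrsim\kappa^2$. Otherwise $Q(\phi_1)\ge Q(\phi_+)\gtrsim\kappa^2$. So $Q(\phi_1)\asymp\kappa^2$, and concavity gives
$$\phi_1-\phi_0\le Q(\phi_1)/Q'(\phi_1)\lesssim1/\kappa .$$
The interval $[\phi_-,\phi_1]$ thus has length $O(1/\kappa)$, and $|Q|\lesssim\kappa^2$ on it. There the function $F=\kappa^2\psi^2+\psi'^2$ satisfies $|F'|=2|(\kappa^2-Q)\psi\psi'|\lesssim\kappa F$. Therefore
$$F\asymp F(\phi_1)\asymp\kappa W(\phi_1)\asymp\kappa\nu\quad\text{on }[\phi_-,\phi_1].\tag{12}$$

*Step 4: the lower bound.* Both $\psi$ and $\psi'$ are positive near $0$, and $\psi''=|Q|\psi$ on $(0,\phi_0]$. Hence $\psi$ is positive, increasing and convex on this interval. For $\phi$ as in (9),
$$\psi(\phi)\ge\psi(\phi_-)+\frac{\psi'(\phi_-)}{4\kappa}\ge\frac{F(\phi_-)^{1/2}}{4\kappa}\gtrsim(\nu/\kappa)^{1/2}.$$

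*Step 5: the upper bound.* We have $\psi^2\lesssim\nu/\kappa$ on all of $(0,\pi/2]$. This follows from $\psi^2\le WQ^{-1/2}$ on $[\phi_1,\pi/2]$, from (12) on $[\phi_0,\phi_1]$, and from monotonicity on $(0,\phi_0]$. It proves (10) when $\cos\phi\le2\cos\phi_0$.

Now let $\cos\phi>2\cos\phi_0$. Then $\phi<\phi_0$, $\kappa^3\le\nu^2\cos\phi$, and
$$|Q(\phi)|\ge\nu^2(\cos^2\phi-\cos^2\phi_0)\ge\tfrac34\nu^2\cos^2\phi .$$
The function $\psi'^2+Q\psi^2$ tends to zero at $0$ and has derivative $Q'\psi^2\ge0$. Hence $|Q(\phi)|\psi(\phi)^2\le\psi'(\phi)^2\le\psi'(\phi_0)^2\lesssim\kappa\nu$. It follows that
$$\psi(\phi)^2\lesssim(\nu/\cos\phi)^{1/3}(\nu\cos^2\phi)^{-2/3}.$$
The last factor is at most one by (11). ∎

**Lemma C.2.** *For $k\ge2$, $\ell\ge0$ and $\phi\in[0,\pi]$,*
$$\max_{0\le m\le\ell}A_{\ell m}(\phi)^2(m+1)^{(k-2)/3}\gtrsim(\ell+1)^{(k-1)/3},$$
*with a constant depending only on $k$.*

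*Proof.* By symmetry and continuity, we may take $\phi\in(0,\pi/2]$. Here $\nu=\ell+(k-1)/2\asymp\ell+1$ for every $m$. Put $B=1028+k$.

*Case 1: $\nu\sin\phi\le2B$.* By (F4), the numbers $p_m=\dim_{k-1}(m)A_{\ell m}(\phi)^2/\dim_k(\ell)$ sum to one. We have $|\nabla(A_{\ell m}Y')|^2\ge A_{\ell m}^2|\nabla Y'|^2/\sin^2\phi$. The gradient identity in (F4) therefore gives
$$\sum_mp_mm^2\le\nu^2\sin^2\phi\le4B^2 .$$
Thus $\sum_{m\le3B}p_m\ge1/2$, and some $m\le3B$ has $A_{\ell m}(\phi)^2\gtrsim\dim_k(\ell)\gtrsim(\ell+1)^{k-1}$.

*Case 2: $\nu\sin\phi>2B$ and $\nu\cos^2\phi\le B$.* Take $m=\ell$. Step 2 above gives $\psi_{0,\nu}(\pi/2)^2\asymp\sqrt\nu$. Since $\cos^2\phi\le B/\nu\le1/2$,
$$A_{\ell\ell}(\phi)^2\gtrsim\psi_{0,\nu}(\pi/2)^2(1-\cos^2\phi)^\nu\gtrsim e^{-2B}\sqrt\nu .$$
This suffices because $m+1=\ell+1$.

*Case 3: $\nu\sin\phi>2B$ and $\nu\cos^2\phi>B$.* Choose the integer $m$ for which $\alpha=m+(k-1)/2$ lies in $[\nu\sin\phi+1,\ \nu\sin\phi+2)$. Then $m\ge\frac12\nu\sin\phi$. Also $m\le\ell$, because $\nu(1-\sin\phi)\ge\frac12\nu\cos^2\phi\ge2$.

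Since $\alpha-1\le\sqrt{\alpha(\alpha-1)}\le\alpha$, the turning point satisfies $0\le\sin\phi_0-\sin\phi\le2/\nu$. Consequently,
$$0\le\phi_0-\phi\le\frac2{\nu\cos\phi_0},\qquad\nu\cos^2\phi_0\ge B-4,\qquad\nu\sin\phi_0\ge2B .$$
One of $\sin\phi_0$ and $\cos^2\phi_0$ is at least $1/2$, so $\nu\sin\phi_0\cos^2\phi_0\ge(B-4)/2\ge512$. Hence
$$\kappa(\phi_0-\phi)\le2(\nu\sin\phi_0\cos^2\phi_0)^{-1/3}\le\tfrac14 .$$
Now (9) gives $\psi(\phi)^2\gtrsim(\nu\sin\phi)^{1/3}$. We conclude that
$$A_{\ell m}(\phi)^2(m+1)^{(k-2)/3}\gtrsim\frac{(\nu\sin\phi)^{(k-1)/3}}{\sin^{k-1}\phi}\ge\nu^{(k-1)/3}.\qquad∎$$

### C.3 Proof of Proposition 3.5

**The lower bound.** We claim that at each $x\in\mathbb S^k$, some standard harmonic $Y$ of degree $\ell$ has $Y(x)^2\gtrsim(\ell+1)^{(k-1)/3}$. This is clear for $k=1$. For $k\ge2$, choose $m$ by Lemma C.2, and then choose $Y'$ of degree $m$ by induction. Taking $k=d$ and $\ell=L$ gives the lower bound. Since $\ln N_L\lesssim\ln(eL)$, it also gives $\rho=\infty$ everywhere.

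**The upper bound.** Let $E_k$ be the mean square of the envelope of the standard harmonics of degree at most $L$ on $\mathbb S^k$. Then $E_1\le2$, and the product structure gives
$$E_k\le E_{k-1}\int_0^\pi\max_{m\le\ell\le L}\psi_{\ell-m,\;m+(k-1)/2}(\phi)^2\,d\phi\lesssim E_{k-1}L^{1/3}.$$
Here we used (10) for $\alpha\ge2$, fact (F2) for $\alpha\in\{\frac12,1,\frac32\}$, and the integrability of $|\cos\phi|^{-1/3}$. Hence $E_d\lesssim L^{(d-1)/3}$.

**The rotated basis.** In each degree $\ell\ge1$, draw a uniformly random orthonormal basis of the complement of $Z_\ell$. This space has dimension $m=\dim_d(\ell)-1$.

Fix $x$. By (F4), each new value $e_j(x)$ is the inner product of a uniform unit vector in $\mathbb R^m$ with a vector of squared length at most $m+1\le2m$. Its even moments are therefore at most those of $\mathcal N(0,2)$, so $\mathbb E\exp(e_j(x)^2/8)\le\sqrt2$. By Fubini's theorem, there is a realization for which
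$$\Sigma(x)=1+\sum_{j\text{ non-zonal}}j^{-2}\exp\big(e_j(x)^2/8\big)$$
is $\mu$-integrable. The non-zonal elements then satisfy $e_j(x)^2\le16\ln j+8\ln\Sigma(x)$.

By (F2), the zonal elements satisfy $Z_\ell(x)^2\lesssim\sin^{1-d}\phi$, and this bound is also $\mu$-integrable. Both claims about the rotated basis follow. ∎

## D Main proofs

### D.1 Proof of Theorem 3.1 and Corollary 3.2

**Lemma D.1 (Interpolation by tall features).** *Let $x\mapsto j(x)$ be measurable, and suppose that $\chi(x)=e_{j(x)}(x)$ is nonzero almost everywhere. With probability at least $1-4n^2\,\mathbb E\chi(x)^{-2}$, every $\mathbf v\in\mathbb R^n$ is the vector of sample values of a function*
$$\sum_{i\le n}\frac{z_i}{\chi(x_i)}\,e_{j(x_i)}\quad\text{with }\|z\|_2\le2\sqrt n\,\|\mathbf v\|_n .$$

*Proof.* Let $G_{ki}=e_{j(x_i)}(x_k)/\chi(x_i)$, so that $G_{ii}=1$. For $k\ne i$, independence and $\|e_j\|=1$ give $\mathbb E[G_{ki}^2\mid x_i]=\chi(x_i)^{-2}$. By Markov's inequality, $G-I$ has Frobenius norm at most $1/2$ with the stated probability. On this event, take $z=G^{-1}\mathbf v$. ∎

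**Proof of Theorem 3.1.** Let $j(x)$ be the first index attaining $H_M(x)$, so that $\mathbb E\chi^{-2}=\underline h_M^{-2}$. By Markov's inequality, $\sum_i\chi(x_i)^{-2}\le\delta^2/n$ with probability at least $1-n^2/(\delta\underline h_M)^2$. Intersect this event with that of Lemma D.1. The intersection has the required probability and depends only on the inputs.

Fix any labels and any tuning. If $N\le M$, there is nothing to prove. Otherwise, apply Lemma D.1 to the sample values of $\hat f_t$. By the Cauchy–Schwarz inequality, we obtain an interpolant $f_c$ with $c$ supported in $\{1,\dots,M\}$ and
$$\|c\|_1\le2\delta\|\hat f_t\|_n\le4\delta\|y\|_n .$$
Lemma B.1 with $\lambda=\lambda_M$ completes the proof. ∎

**Proof of Corollary 3.2.** Let $B^2=8\mathbb Ey^2$, so that $\|y\|_n\le B$ with probability at least $7/8$. Take $\delta=\|\Pi_{>M}f^*\|/(8B)\le1$. Then $\delta\underline h_M\gtrsim M^{\zeta-p/(2q)}$. We can therefore choose $M\asymp n^{2q/(2\zeta q-p)}$ with $\delta\underline h_M\ge4n$.

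With probability at least $1-\frac18-\frac5{16}>\frac12$, every tuning then satisfies
$$\|\hat f_t-f^*\|\ge\|\Pi_{>M}f^*\|-4\delta B=\tfrac12\|\Pi_{>M}f^*\|\gtrsim M^{-p/(2q)}.\qquad∎$$

### D.2 Proof of Theorem 3.3

Taking $v=0$ in (8) gives $\|\theta(t)\|_1\le2t+\Lambda$. Apply Lemma E.1 with
$$\omega_j=1,\qquad R=2t+\Lambda,\qquad\eta=\frac1{2t},\qquad\Omega=\{H_N\le h\}.$$

The variables $\sigma_ie_j(x_i)\mathbf 1_\Omega(x_i)$ in that lemma are centered, have variance at most one, and are bounded by $h$. By Bernstein's inequality, a union bound and (3), with probability at least $1-2n^{-3}$,
$$\Xi\le\sqrt{\frac{6\ln(nN)}n}+\frac{h\ln(nN)}n\le\frac1{16t}.$$
We always have $\Xi\le h$. Condition (3) also gives $th\le n/40$ and $t\le\sqrt n/50$. Therefore
$$R\,\mathbb E(8\Xi-\eta)_+\le\frac{16(2t+\Lambda)h}{n^3}\le\frac{1+\Lambda}{2t}.$$
Bound the remaining expectation in Lemma E.1 by (8). Since $\mathbb E\,2\mathcal L_n(f_v)=\sigma_*^2+\|f_v-f^*\|^2$, the theorem follows. ∎

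### D.3 Proof of Theorem 3.4

Put $\omega_j=\ln(ej)$. The constants below may depend on $D$, $b_0$ and $(\lambda_j)$, but not on $n$, $N$ or $t$.

**Consistency.** We first bound a weighted norm of $\theta(t)$. Let $\beta_j^\circ=\sqrt{\lambda_j}\,j^{(\gamma-1)/4}$, which is a bounded sequence.

- If $|\beta_j|\ge\beta_j^\circ$, then $|u_j|\ge U_{\lambda_j}(\beta_j^\circ)\gtrsim\operatorname{arsinh}(j^{(\gamma-1)/4})\gtrsim\omega_j$.
- If $|\beta_j|<\beta_j^\circ$, then $|\theta_j|\le V_{\lambda_j}(\beta_j^\circ)\lesssim j^{-(\gamma+1)/2}$.

By (6), $S\le\|\hat f_t\|_n\|w_t\|_n\le2t$. Hence $\sum_j\omega_j|\theta_j|\le C(1+t)$.

Next, let $v$ be finitely supported, with support in $\{1,\dots,N\}$. By (5), $|u_j|\le|\beta_j|/(\sqrt{\lambda_j}\,b_0^D)$. So (7) gives
$$2\mathcal L_n(\hat f_t)\le2\mathcal L_n(f_v)+\frac{C_v}t,\qquad C_v=\sum_j\frac{v_j^2}{\lambda_jb_0^{2D}} .$$

Let $J_n=\lceil n^{1/4}\rceil$. Since $\rho=0$ almost everywhere, $\sup_{j>J_n}|e_j(x)|/\omega_j\to0$ in probability. We can thus choose $\delta_n\to0$ so that
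$$\Omega_n=\Big\{x:\sup_{j>J_n}|e_j(x)|/\omega_j\le\delta_n\Big\}$$
has measure at least $1-\delta_n$.

Apply Lemma E.1 with $\Omega=\Omega_n$ and $\eta=0$. Each index $j\le J_n$ contributes at most $n^{-1/2}$ to $\mathbb E\,\Xi$. Hence $\mathbb E\,\Xi\le\epsilon_n$, where $\epsilon_n=J_n/\sqrt n+\delta_n\to0$. We obtain
$$\mathbb E\,\mathcal R(\hat f^N_t)\le\|f_v-f^*\|^2+\frac{C_v}t+8C(1+t)\epsilon_n+4\delta_n .$$
Take $t_n=\epsilon_n^{-1/2}$. Let $N\to\infty$, then $n\to\infty$, and finally $f_v\to f^*$ in $L^2(\mu)$.

**Collapse.** For an integer $K\ge1$, let $j_K(x)$ be the first $j$ with $|e_j(x)|\ge K\omega_j$. It exists for almost every $x$. For this choice, the event of Lemma D.1 fails with probability at most $4n^2/K^2$. By the Borel–Cantelli lemma, almost surely it holds for all large $K$.

Fix such a $K$ and any $N\ge\max_ij_K(x_i)$. Every $\mathbf v\in\mathbb R^n$ then has an interpolant $f_c$ with
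$$\sum_j\omega_j|c_j|\le\|z\|_1/K\le2n\|\mathbf v\|_n/K .$$
Let $\tau=\|\hat f_t^N\|$. By (5), $|u_j|\lesssim(1+\tau)\omega_j$. Therefore
$$\sum_jc_ju_j\lesssim(1+\tau)\,\frac{n\|\mathbf v\|_n}K.\tag{13}$$

First let $\mathbf v$ be the vector of sample values of $\hat f_t^N$, and put $\bar\lambda=\sup_j\lambda_j$. Lemma B.1, (6) and (13) give
$$\frac\tau{1+\tau}\,g_{\bar\lambda}(\tau)\lesssim\frac{n\|y\|_n}K .$$
The left side is a fixed, strictly increasing function of $\tau$ that vanishes at zero. Since $K$ can be arbitrarily large, $\sup_t\tau\to0$ as $N\to\infty$.

Now let $\mathbf v=y$. Then $\mathcal L_n(f_c)=0$, and (7) and (13) give $t\mathcal L_n(\hat f^N_t)\lesssim(1+\tau)n\|y\|_n/K$. This proves the second limit. ∎

### D.4 Proof of Theorem 3.6 and Corollary 3.7

**The lower bounds.** Let $c_0\le1$ be the constant of Lemma E.2, and let $\delta=c_0/8$. By Proposition 3.5, there is $c_1>0$ such that $n\le c_1L^{(d-1)/6}$ implies $\delta\underline h_{N_L}\ge4n$.

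Suppose that this condition on $n$ holds, that $f^*=A\,T_K(x_{d+1})$ with $K\ge16L$, and that $|y|\le A\le1$. Clipping is 1-Lipschitz. By Theorem 3.1 and Lemma E.2, with probability at least $1/2$ every tuning satisfies
$$\|[\hat f_t]-f^*\|\ge\|[P_L\hat f_t]-f^*\|-\|\hat f_t-P_L\hat f_t\|\ge c_0A-4\delta A=\tfrac12c_0A .$$

Taking $A=1$ and $L=\lfloor K/16\rfloor$ proves part 1 of Corollary 3.7.

For part 1 of Theorem 3.6, take $L=\lceil(n/c_1)^{6/(d-1)}\rceil$, $K=16L$, $A=K^{-s}$ and $y=f^*(x)$. This distribution lies in $\mathcal P^s$, because $f^*$ has degree $K$ and $|f^*|\le K^{-s}$. The claim follows since $A^2\asymp n^{-12s/(d-1)}$.

**The upper bounds in Theorem 3.6.** Let $N=N_L$ with $L=\lceil n^{1/m}\rceil$, where $m$ is chosen below. Let $v$ be the coefficient vector of $P_Lf^*$. It has at most one nonzero entry in each degree. The Cauchy–Schwarz inequality on dyadic ranges of degrees gives
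$$\|v\|_1\lesssim1+\sum_{k\ge0:\,2^k<L}2^{k/2-ks}\lesssim L^{\bar s-s}\ln n .$$
Since $|v_j|\le1$ and $\lambda_j=j^{-2}$, we also have $\ln_+(8|v_j|/\lambda_j)\lesssim\ln n$. We now choose $m$ and $h$.

- In the standard basis, take $m=\max\{2(s+\bar s),\ \frac{d-1}6+2s+\bar s\}$ and $h=L^s\,\overline h_N\lesssim L^{s+(d-1)/6}$. Then $\mu(H_N>h)\le L^{-2s}$.
- In the rotated basis, take $m=2(s+\bar s)$ and $h=\sqrt n$. Then $\mu(H_N>h)\lesssim(\ln n)/n\lesssim L^{-2s}$.

In both cases, the largest $t$ allowed by (3) satisfies $t\gtrsim L^{s+\bar s}/\ln n$. Theorem 3.3 gives
$$\mathbb E\,\mathcal R(\hat f_t)\lesssim(\ln n)^3L^{-2s}\le(\ln n)^3n^{-2s/m}.$$
This proves parts 2 and 3.

**The upper bounds in Corollary 3.7.** Take $N=N_K$ and $\lambda_j=j^{-2}$, and let $f_v=f^*$. By Lemma E.3, $\|v\|_1\lesssim1$. Take $t=C'\ln K$ and $h=C'\overline h_N$, with $C'=C'(d,\varepsilon)$ large. The bound in Theorem 3.3 is then at most $\varepsilon$.

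Condition (3) asks that $n/\ln(nN)\ge\max\{(64t)^2,\,64th\}$. By Proposition 3.5, the right side is $O(K^{(d-1)/6}\ln K)$ in the standard basis and $O(\ln^2K)$ in the rotated basis. The left side increases with $n$, and $\ln N\asymp\ln K$. The stated sample sizes therefore suffice. ∎

## E Auxiliary results

**Lemma E.1.** *Let $|y|\le1$ and $\sigma_*^2=\mathbb E(y-f^*(x))^2$. Fix a measurable set $\Omega$, weights $\omega_j>0$, and numbers $R>0$ and $\eta\ge0$. With independent random signs $\sigma_i$, put*
$$\|\theta\|_\omega=\sum_{j\le N}\omega_j|\theta_j|,\qquad\Xi=\max_{j\le N}\frac1{\omega_j}\Big|\frac1n\sum_i\sigma_ie_j(x_i)\mathbf 1_\Omega(x_i)\Big| .$$
*Then every estimator $\hat\theta$ with $\|\hat\theta\|_\omega\le R$ satisfies*
$$\sigma_*^2+\mathbb E\,\mathcal R(f_{\hat\theta})\le\mathbb E\big(2\mathcal L_n(f_{\hat\theta})+\eta\|\hat\theta\|_\omega\big)+R\,\mathbb E(8\Xi-\eta)_++4\mu(\Omega^c).$$

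*Proof.* Let $q_\theta(x,y)=(y-[f_\theta(x)])^2\mathbf 1_\Omega(x)$. Write $\mathsf P$ and $\mathsf P_n$ for the population and sample means. Then
$$\sigma_*^2+\mathcal R(f_\theta)\le\mathsf Pq_\theta+4\mu(\Omega^c),\qquad\mathsf P_nq_\theta\le2\mathcal L_n(f_\theta).$$
It remains to bound the deviation. With all suprema over $\|\theta\|_\omega\le R$,
$$
\begin{aligned}
\mathbb E\sup_\theta\big\{(\mathsf P-\mathsf P_n)q_\theta-\eta\|\theta\|_\omega\big\}
&\le\mathbb E\sup_\theta\Big\{\frac2n\sum_i\sigma_iq_\theta(x_i,y_i)-\eta\|\theta\|_\omega\Big\}\\
&\le\mathbb E\sup_\theta\Big\{\frac8n\sum_i\sigma_if_\theta(x_i)\mathbf 1_\Omega(x_i)-\eta\|\theta\|_\omega\Big\}\\
&=R\,\mathbb E(8\Xi-\eta)_+ .
\end{aligned}
$$
The first step is symmetrization. The second is contraction with an offset, as in [16]. It uses that $z\mapsto(y-[z])^2$ is 4-Lipschitz, together with the following identity applied to one sign at a time:
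$$\mathbb E_\sigma\sup_\theta\{F(\theta)+\sigma G(\theta)\}=\tfrac12\sup_{\theta,\theta'}\big\{F(\theta)+F(\theta')+|G(\theta)-G(\theta')|\big\}.\qquad∎$$

**Lemma E.2.** *There is $c_0=c_0(d)\in(0,1]$ with the following property. If $f$ is a spherical polynomial of degree at most $L$, where $L\ge1$, and if $K\ge16L$ and $A>0$, then $\|[f]-A\,T_K(x_{d+1})\|\ge c_0A$.*

*Proof.* Fix $\xi\in\mathbb S^{d-1}$. The function $\phi\mapsto f(\xi\sin\phi,\cos\phi)$ is a trigonometric polynomial of degree at most $L$. It therefore has at most $2L$ sign changes in $[0,\pi]$.

The interval $[\pi/4,3\pi/4]$ contains $\lfloor K/4\rfloor\ge4L$ disjoint periods of $T_K(\cos\phi)=\cos K\phi$. On at least half of them, $f$ does not change sign. Each such period contributes at least $A^2\pi/(2K)$ to $\int([f]-A\cos K\phi)^2d\phi$. The integral over $[\pi/4,3\pi/4]$ is thus at least $A^2\pi/32$. The density of $\phi$ is bounded below on this interval, and averaging over $\xi$ finishes the proof. ∎

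**Lemma E.3.** *The coefficients of $T_K(x_{d+1})$ in the zonal harmonics have $\ell^1$ norm bounded by a constant depending only on $d$.*

*Proof.* Let $\alpha=(d-1)/2$ and $K\ge1$. Gegenbauer's connection formula [6, 18.18.16], together with $T_K=\lim_{\epsilon\to0}\frac K{2\epsilon}C_K^\epsilon$, gives
$$T_K=\frac K2\sum_{0\le i\le K/2}\frac{\alpha+K-2i}\alpha\cdot\frac{(K-i-1)!}{(\alpha+1)_{K-i}}\cdot\frac{(-\alpha)_i}{i!}\;C^\alpha_{K-2i}.$$
Here $(\cdot)_i$ is the rising factorial. The middle fraction is of order $K^{-\alpha-1}$. By (F3), $\|C_m^\alpha(x_{d+1})\|\asymp(m+1)^{\alpha-1}$. The coefficient of $Z_{K-2i}$ is therefore $O\big(|\binom\alpha i|\big)$, and $\sum_i|\binom\alpha i|<\infty$ for $\alpha>0$. ∎

**Lemma E.4.** *For $f(x)=\max(x_{d+1},0)$ and $L\ge1$, we have $\|f-P_Lf\|\asymp L^{-3/2}$.*

*Proof.* For $k\ge2$, the $k$-th cosine coefficient of $\max(\cos\phi,0)$ has modulus $2/(\pi(k^2-1))$ if $k$ is even, and it vanishes if $k$ is odd. The best trigonometric approximation of degree $L$ thus has squared error of order $L^{-3}$. This approximation is a polynomial in $\cos\phi$, and the density of $\phi$ is bounded. This gives the upper bound.

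For the lower bound, write $\mu$ as the average of the uniform measures on great circles. On a great circle, $P_Lf$ is a trigonometric polynomial of degree at most $L$. In a suitable angle, $f=r_0\max(\cos\phi,0)$ on that circle, where $r_0$ is the maximum of $x_{d+1}$ there. Hence $\|f-P_Lf\|^2\gtrsim L^{-3}\,\mathbb Er_0^2$, and $\mathbb Er_0^2>0$. ∎
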